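# The Exchange Rate Between Weak and Strong Comparisons in Median Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Kang find the exact median of $n$ elements with $O(n\log n)$ *weak* comparisons, which suffer independent persistent errors, and $\tilde O(n^{3/4})$ exact *strong* comparisons. We determine, up to an additive $O(n)$, the number of weak comparisons needed for every strong budget from order $\ln^2 n$ to $2n$. We assume a fixed, known error rate $p\in(0,1/2)$ and a failure probability $\delta$ that is at least inverse polynomial and bounded away from $1$.

With $\alpha n$ strong comparisons there is a phase transition at $\alpha=1$. Let $D=(1-2p)\ln\frac{1-p}{p}$. The optimal weak budget is asymptotic to $(1-\alpha)n\ln(n/\delta)/D$ for $0<\alpha<1$, and to $n\ln\ln n/D$ for $\alpha=1$. For $\alpha>1$ it is $O(n)$, and we determine its coefficient: the optimal trade-off is an explicit convex polygon with infinitely many vertices. The lower bounds apply to all adaptive randomized algorithms, and a single variant of LazySelect attains them all.

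## 1 Introduction

Median selection is well understood when all comparisons are alike. About $3n/2$ exact comparisons suffice, whereas noisy comparisons cost $\Theta(n\log n)$ even if they can be resampled. Fan and Kang [2025] give the algorithm both kinds and show that $O(n\log n)$ weak comparisons make the number of strong ones sublinear. In a remark in their Section 3.3, they argue informally that $O(n)$ weak and $o(n)$ strong comparisons should not suffice.

Their algorithm gives one achievable pair of budgets. We ask which pairs are optimal, that is, how many weak comparisons one strong comparison is worth.

The answer reflects two different uses of the weak oracle. It can *certify* the side of the median on which an element lies, which takes logarithmically many comparisons. It can also *guess* the side, so that a single strong comparison usually certifies it. We prove that a mixture of these two strategies is asymptotically optimal.

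### 1.1 Related Works

#### 1.1.1 Selection with Exact Comparisons

Blum et al. [1973] select any rank deterministically in linear time. Floyd and Rivest [1975] find the median with $3n/2+o(n)$ expected comparisons. Cunto and Munro [1989] prove a matching lower bound for algorithms that never err. They show that many comparisons must straddle the median and so do not help to certify it. Our "misses" in Section 4 adapt this idea.

#### 1.1.2 Noisy Comparisons

- **Resampled errors.** Feige et al. [1994] prove that the median takes $\Theta(n\log(n/\delta))$ noisy comparisons. For the majority or the sum of $n$ noisy *bits*, Gu, Li and Xu [2025] obtain the sharp worst-case bound $(1+o(1))n\ln(n/\delta)/D$ when $\delta=o(1)$. Both papers prove lower bounds by revealing extra information for free, as we do. Neither treats a separate budget of exact comparisons.
- **Persistent errors.** Braverman and Mossel [2008] studied sorting in this model. For $p<1/4$, Geissmann et al. [2025] sort to maximum dislocation $O(\log n)$ with $O(n\log n)$ weak comparisons, with high probability. Selecting within the central window of their output already finds the median with $O(\log n)$ strong comparisons. We do not try to optimize this extreme of the range.

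#### 1.1.3 Algorithms with Two Oracles

Cheap and expensive oracles have been combined for maximum finding [Anagnostopoulos et al., 2015], sorting [Bai and Coester, 2023] and top-$k$ identification from value queries [Oettershagen, 2026], under other error models. Guessing cheaply and then verifying exactly is also the principle of Bai and Coester. The closest work to ours is Fan and Kang [2025]. We know of no earlier proof of a lower bound for the median that trades one budget against the other.

### 1.2 Our Results

Fix $p\in(0,1/2)$, $\beta>0$ and $\delta_0<1$. Throughout, $n$ is large and $n^{-\beta}\le\delta\le\delta_0$. Implied constants may depend on $p,\beta,\delta_0$. Put
$$\rho=\frac{1-p}{p},\qquad D=(1-2p)\ln\rho,\qquad L=\ln\frac n\delta=\Theta(\ln n).$$
Let $W^*(n,S,\delta)$ be the least $W$ for which some algorithm makes at most $W$ weak and $S$ strong comparisons on every run, and fails with probability at most $\delta$ on every input.

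**The whole trade-off.**

**Theorem 1 (Main Result 1).** *There is a constant $C_0$ such that*
$$W^*(n,S,\delta)=\begin{cases}\dfrac{(n-S)L+S\ln L}{D}\pm O(n)&\text{if } C_0\ln^2n\le S\le n,\\[3mm] \dfrac nD\,\ln\min\Big\{L,\dfrac{n}{S-n}\Big\}\pm O(n)&\text{if } n<S\le 2n.\end{cases}$$

Since $\delta_0$ may be arbitrarily close to $1$, this proves a stronger form of Fan and Kang's remark. With $o(n\ln\ln n)$ weak comparisons, the worst-case success probability tends to zero even if $n$ strong comparisons are allowed.

**The exact curve in the linear regime.** For integers $j\ge0$ let
$$\varepsilon_j=\frac1{1+\rho^j},\qquad \tau_j=\frac{j(1-2\varepsilon_j)}{1-2p}.$$
Let $g$ be the piecewise linear function through the points $(\varepsilon_j,\tau_j)$, with $g=0$ on $[1/2,\infty)$.

**Theorem 2 (Main Result 2).** *For every fixed $\alpha>1$,*
$$W^*(n,\alpha n,\delta)=\big(g(\alpha-1)+o(1)\big)\,n.$$

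For example, when $p=1/4$ the first vertices $(S/n,W/n)$ of the optimal curve are
$$\left(\tfrac32,0\right),\quad\left(\tfrac54,1\right),\quad\left(\tfrac{11}{10},\tfrac{16}5\right),\quad\left(\tfrac{29}{28},\tfrac{39}7\right).$$

**Optimal cost at a given price.** Define $\varphi(c)=\min_{j\ge0}(\tau_j+c\,\varepsilon_j)$.

**Corollary 3.** *If a weak comparison costs $1$ and a strong comparison costs a constant $c>0$, the optimal total cost is $(c+\varphi(c)+o(1))n$. When $\delta\to0$, the same holds for expected cost. The leading coefficient is below the strong-only value $3c/2$ exactly when $c>2/(1-2p)$.*

## 2 Preliminary

### 2.1 The Model

The input consists of $n$ distinct elements, and the median is the element of rank $\lfloor n/2\rfloor$.

- A **strong comparison** returns the true order of a pair.
- A **weak comparison** returns the wrong order with probability $p$, independently across pairs. Repeating it returns the same answer.

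Algorithms know $p$ and may be adaptive and randomized. We may assume that they never repeat a weak comparison. The error of each weak comparison is then independent of the input and of the history.

### 2.2 Basic Tools

Consider a walk from $0$ that steps in the correct direction with probability $1-p$ and stops at $\pm j$. This is Wald's [1945] sequential test. By the gambler's ruin formulas, it stops at the wrong end with probability $\varepsilon_j$ and has mean length $\tau_j$. For $j=0$ the decision is a fair coin. Since $j\varepsilon_j$ is bounded,
$$\frac j{1-2p}-O(1)\le\tau_j\le\frac j{1-2p}.\tag{1}$$

**Lemma 4 (Cost of Testing One Bit).**

*(a) The function $g$ is convex and nonincreasing. For each $\varepsilon>0$ there is $c\ge0$ with $\varphi(c)\ge g(\varepsilon)+c\varepsilon$.*

*(b) For all $c>0$, $\varphi(c)\ge(\ln c)/D-O(1)$.*

We also need a standard anti-concentration estimate, in a form that remains useful for small variance.

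**Lemma 5 (Anti-Concentration).** *Let $X$ be a sum of independent Bernoulli variables with means $q_i$, and let $Z=\sum_i\min(q_i,1-q_i)$. Then $\Pr[X=k]\le(1+Z)^{-1/2}$ for every $k$.*

Both proofs are in Appendix B. We use Hoeffding's [1963] inequality for independent variables and for sampling without replacement.

## 3 Median Selection with Optimal Budgets

### 3.1 Algorithm

**High-Level Idea.** Like Fan and Kang, we take two groups of reference elements from a random sample, one on each side of the median. We replace their fixed-length vote by a sequential test. A *verified* element runs a short test, which chooses the pivot for its first strong comparison. An unverified element runs a long test, whose result is trusted. Small subproblems are handled by a subroutine Filter, given in Appendix A.

**Algorithm Description.** Let $J=\lceil\log_\rho(4n/\delta)\rceil$ and $\ell=\lceil K\ln n\rceil$, with $K$ a large constant. The parameters, fixed in advance, are a set $V$ of verified elements and a threshold $j_x\le J$ for each $x\in V$. For $x\notin V$ set $j_x=J$.

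**Algorithm 1 (LazySelect with Sequential Tests).**

1. Draw a uniform sample $R$ of $r=\lceil n^{3/4}\rceil$ distinct elements.
2. Use Filter to find the set $G^-$ of $\ell$ consecutive sample elements starting at sample rank $\lfloor r/2-\sqrt n\rfloor$. Likewise find the set $G^+$ of $\ell$ consecutive sample elements ending at sample rank $\lceil r/2+\sqrt n\rceil$. Find $u^-=\min G^-$ and $u^+=\max G^+$ by strong comparisons.
3. For each $x\notin R$, start with $h=0$ and repeat the following until $|h|=j_x$ or $\ell$ steps have been made. Weakly compare $x$ with a reference element it has not yet met, taken from $G^-$ if $h\le0$ and from $G^+$ if $h>0$. Add $1$ to $h$ if $x$ is reported larger, and subtract $1$ otherwise.
4. Classify each $x\notin R$ using its final $h$.
   - If $x\notin V$, mark it *low* if $h=-J$ and *high* if $h=J$.
   - If $x\in V$, use strong comparisons to mark it low if $x<u^-$ and high if $x>u^+$, stopping once it is marked. Try $u^-$ first if $h<0$ and $u^+$ first if $h>0$. Toss a fair coin if $h=0$.
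5. Let $M$ consist of $R$ and all unmarked elements. Use Filter to return the element of rank $\lfloor n/2\rfloor-\#\text{low}$ in $M$.

The algorithm halts with an arbitrary answer if a requested rank is invalid or if it is about to exceed the budgets in Theorem 7.

### 3.2 Analysis

Filter is applied only to sets of size $O(n^{3/4})$, so its constant factors do not matter. Because errors persist, it must avoid pairs that were compared earlier. A *cover* of a set of comparisons is a set of elements containing an endpoint of each.

**Lemma 6 (Filtering).** *Let $X$ be a set of at most $n$ elements. Suppose we know a cover of size $O(\ln^2n)$ for the earlier weak comparisons within $X$. Given ranks $k_1\le k_2$ with $k_2-k_1=O(\ln n)$, Filter finds the set of elements of ranks $k_1,\dots,k_2$ in $X$, with conditional probability at least $1-n^{-\beta-1}$. It makes $O(|X|\ln n)$ weak and $O(\ln^2n)$ strong comparisons, and provides a cover of size $O(\ln^2n)$ for its weak comparisons.*

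All but $O(n^{3/4})$ elements lie on the same side of both reference groups. For these, Step 3 is Wald's test, which gives the following costs.

**Theorem 7.** *Algorithm 1 fails with probability at most $\delta$, with budgets*
$$W=\sum_x\tau_{j_x}+O(n^{3/4}\ln n),\qquad S=\sum_{x\in V}(1+\varepsilon_{j_x})+O(n^{3/4}).$$
*If $V=\emptyset$, then $S=O(\ln^2n)$ suffices.*

Lemma 6 and Theorem 7 are proved in Appendix B.

## 4 Lower Bound for Two Oracles

### 4.1 Motivation and Overview

Give the elements random values in $[-1,1]$ and reveal their absolute values. Each comparison then tests a single bit, the sign of the endpoint farther from zero. This lets us price the algorithm's confidence in each sign.

That argument alone cannot prove our bounds, because $n$ exact queries determine $n$ bits. We must also show that a wrong guess has a cost. First, a wrong guess leads to a strong comparison across the median. Second, with the absolute values hidden again, such a comparison does not rule out that the element lies very close to the median. Even an algorithm that is allowed to err must resolve almost all of these cases by further comparisons.

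### 4.2 The Hard Distribution

Fix an algorithm that fails with probability at most $\delta$ and makes at most $T=\lfloor n\ln^2n\rfloor$ comparisons. Pad each run with idle steps to length $T$.

Let the values $z_x$ be independent and uniform on $[-1,1]$. Write $\sigma_x=\operatorname{sign}z_x$, and let $\mu$ be the value of the median. Set
$$\theta=n^{-3/4},\qquad d=\frac{\ln n}{100\ln\rho}.$$
An element is *inner* if $|z_x|\le n^{-1/4}$ and *outer* otherwise. It is *central* if $|z_x-\mu|\le\theta$. Let $\mathcal G$ be the event that

- $|\mu|\le n^{-1/4}/2$,
- there are at most $2n^{3/4}$ inner elements, and
- every interval of length $2\theta$ contains at most $4n^{1/4}$ values.

Chernoff bounds, applied to a grid of intervals for the last condition, give $\Pr[\mathcal G^c]\le\exp(-n^{\Omega(1)})$. On $\mathcal G$, every central element is inner.

**Charging.** A comparison is *charged* to its endpoint $x$ of larger absolute value. The other endpoint $y$ is the *partner*. Then $z_x>z_y$ if and only if $\sigma_x=1$.

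An outer element is *open* until the first strong comparison charged to it, which *closes* it. Let $A$ and $B$ be the sets of open and closed elements at the end.

For outer $x$, consider the weak comparisons charged to $x$ while it is open, up to time $t$. Let $N_x(t)$ be their number. Let $h_x(t)$ be the number reporting $x$ larger minus the number reporting $x$ smaller. Put
$$m_x(t)=\frac{\rho^{h_x(t)}-1}{\rho^{h_x(t)}+1},\qquad e_x(t)=\varepsilon_{|h_x(t)|}=\frac{1-|m_x(t)|}2,\qquad Z_t=\sum_{x\text{ open at time }t}e_x(t).$$
Thus $N_x,h_x,m_x,e_x$ freeze just before $x$ closes. Without an argument, they denote their final values.

**The posterior.** Let $\mathcal F_t$ be generated by the algorithm's coins, all absolute values, the signs of the inner elements, and the first $t$ answers. The likelihood of each answer depends on just one sign. Hence, given $\mathcal F_t$, the signs of the open elements are independent with means $m_x(t)$, and all other signs are known.

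The rank of an inner element is a known number plus the number of negative open elements. By Lemma 5, every inner element $y$ satisfies
$$\Pr[y\text{ is the median}\mid\mathcal F_t]\le(1+Z_t)^{-1/2}.\tag{2}$$

### 4.3 Theoretical Framework

Call a random variable *negligible* if, for some constant $\eta>0$, it is at most $n^{1-\eta}$ with probability $1-o(1)$.

The first lemma says that, in total, reaching confidence level $j$ costs $\tau_j$ weak comparisons per element, however the queries are interleaved.

**Lemma 8 (Price of Confidence).** *The sum $\sum_{x\in A\cup B}(\tau_{|h_x|}-N_x)$ is negligible.*

Finding the exact median requires an exact count, so little uncertainty can remain among the open elements.

**Lemma 9 (Residual Uncertainty).** *There is a constant $C$ such that, with probability at least $(1-\delta_0)/2$, the output is correct and $\sum_{x\in A}e_x\le C\delta$.*

A strong comparison charged to an outer element $x$ is a *miss* if its partner $y$ is not central and $\operatorname{sign}(z_y-\mu)=-\sigma_x$. Closing uncertain elements produces misses, whichever partners are chosen.

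**Lemma 10 (Misses).** *Let $Y$ count the elements $x\in B$ that have $N_x\le d/2$ and are closed by a miss. Then $\sum_{x\in B}e_x-Y$ is negligible.*

An outer element is *loose* if, over the whole run, fewer than $d$ weak comparisons are charged to it and every strong comparison charged to it is a miss. The answers leave a loose element some chance of lying just to either side of the median.

**Lemma 11 (Few Loose Elements).** *The probability that the output is correct and at least $n^{0.99}$ elements are loose is $o(1)$.*

Lemmas 8–11 are proved in Appendix B.

### 4.4 Complexity Analysis

The four lemmas combine into one inequality, in which $c$ is the price of a strong comparison and $a$ is a penalty for residual uncertainty.

**Theorem 12.** *Let $a>0$ and $0\le c\le L/D$, and put $b=\min(c,d/2)$. Every algorithm as in Section 4.2 has a run whose numbers $W,S$ of weak and strong comparisons satisfy*
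$$W+cS\ \ge\ n\min\{\varphi(a),\,c+\varphi(b)\}-Ca\delta-o(n).$$

*Proof.* With positive probability, the following all hold: the event $\mathcal G$, the event of Lemma 9, an upper bound $n^{1-\eta}$ on the variables of Lemmas 8 and 10, and fewer than $n^{0.99}$ loose elements. Fix such a run.

Take an element counted by $Y$ that is not loose. Either a second strong comparison is charged to it, or at least $d$ weak comparisons are. In the latter case at least $d/2$ of them come after it closes. So the element incurs a cost of at least $b$, in addition to its first $N_x$ weak comparisons and its closing comparison. Each comparison is charged to only one element, and $b=O(\ln n)$. Therefore
$$\begin{aligned}W+cS&\ge\sum_{x\in A\cup B}N_x+c|B|+b\,(Y-n^{0.99})\\&\ge\sum_{x\in A}\tau_{|h_x|}+\sum_{x\in B}\big(c+\tau_{|h_x|}+b\,e_x\big)-o(n).\end{aligned}$$
Add the nonpositive quantity $a(\sum_{x\in A}e_x-C\delta)$ to the right side. Each element of $A$ now contributes at least $\varphi(a)$, and each element of $B$ at least $c+\varphi(b)$. The smaller of these is $O(\ln n)$, and $|A|+|B|\ge n-2n^{3/4}$. ∎

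Theorems 1 and 2 and Corollary 3 follow by choosing the parameters in Theorems 7 and 12. The calculations are in Appendix C.

## Conclusion

For fixed noise, we determined the trade-off between weak and strong comparisons for the median to within $O(n)$ over the range of Theorem 1, and to within $o(n)$ when $S=\alpha n$ with fixed $\alpha>1$. The order $n\log n$ in Fan and Kang's theorem cannot be improved unless the strong budget is at least $(1-o(1))n$. We have not determined the linear term for $S\le n$, nor treated error rates that approach $1/2$ as $n$ grows.

## References

- A. Anagnostopoulos, L. Becchetti, A. Fazzone, I. Mele, and M. Riondato. The importance of being expert: Efficient max-finding in crowdsourcing. *SIGMOD*, 2015.
- X. Bai and C. Coester. Sorting with predictions. *NeurIPS*, 2023.
- M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7(4), 1973.
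- M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.
- W. Cunto and J. I. Munro. Average case selection. *J. ACM*, 36(2), 1989.
- C. Fan and M. Kang. Median selection with noisy and structural information. *NeurIPS*, 2025.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.
- R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Commun. ACM*, 18(3), 1975.
- B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna. An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785, 2025.
- Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
- L. Oettershagen. Top-k on a budget: Adaptive ranking with weak and strong oracles. arXiv:2601.20989, 2026.
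- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16(2), 1945.

## A Algorithm Deferred from Main Text

**Algorithm 2 (Filter).** Let $U\subseteq X$ be the given cover and let $P=X\setminus U$. While $m:=|P|\ge K_2\ln^2n$, do the following.

1. Choose a uniform subset $Q\subseteq P$ of size $\lceil K_1\ln n\rceil$.
2. Weakly compare each $x\in P\setminus Q$ with all of $Q$. If $w_x$ is the fraction of answers reporting $x$ larger, give $x$ the score $(w_x-p)/(1-2p)$.
3. If $k_1\le m/2$, discard the $\lceil m/4\rceil$ elements of highest score. Otherwise discard the $\lceil m/4\rceil$ elements of lowest score, and decrease $k_1$ and $k_2$ by that number.
4. Move $Q$ from $P$ to $U$.

Finally, extract ranks $k_1,\dots,k_2$ of $P\cup U$ by linear-time selection with strong comparisons. The constants $K_1,K_2$ are chosen in Section B.3.

## B Proofs Deferred from Main Text

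### B.1 Proof for Lemma 4

(a) We have $\tau_j=\psi(\varepsilon_j)/D$, where $\psi(\varepsilon)=(1-2\varepsilon)\ln\frac{1-\varepsilon}\varepsilon$. On $(0,1/2]$, both factors of $\psi$ are nonnegative, convex and decreasing. So $\psi$ is convex and nonincreasing, and hence so is $g$. If a supporting line of $g$ at $\varepsilon$ has slope $-c$, then $\tau_j+c\varepsilon_j\ge g(\varepsilon)+c\varepsilon$ for all $j$.

(b) Put $u=c\rho^{-j}$. By (1) and $\varepsilon_j\ge\rho^{-j}/2$,
$$\tau_j+c\varepsilon_j\ge\frac{\ln c}D+\Big(\frac u2-\frac{\ln u}D\Big)-O(1).$$
The bracket is bounded below for $u>0$. ∎

### B.2 Proof for Lemma 5

Let $v=\sum_iq_i(1-q_i)\ge Z/2$. The characteristic function of a Bernoulli variable with mean $q$ has squared modulus $1-2q(1-q)(1-\cos u)$. Fourier inversion gives
$$\Pr[X=k]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos u)}du\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{du}{1+v-v\cos u}=\frac1{\sqrt{1+2v}}.\qquad∎$$

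### B.3 Proof for Lemma 6

Each round shrinks $P$ by at least a quarter. So there are $O(\ln n)$ rounds and $O(|X|\ln n)$ weak comparisons. Throughout, $|U|=O(\ln^2n)$, with a constant independent of $K_2$. After each round, $U$ covers all weak comparisons within $X$, so no pair is reused. The final selection makes $O(\ln^2n)$ strong comparisons.

Apply Hoeffding's inequality to the choice of $Q$ and then to the errors. For large $K_1$, with probability at least $1-n^{-\beta-1}$, every score in every round is within $1/20$ of $\operatorname{rank}_P(x)/m$. Choose $K_2$ so that $|U|+|Q|+k_2-k_1+1\le m/20$ in every round. Then at least $0.7m$ scored elements are retained.

If $k_1\le m/2$, some retained element has rank at least $0.7m$ in $P$. Every discarded element has at least its score, and so has rank at least $0.6m>k_2$.

If $k_1>m/2$, the symmetric argument shows that every discarded element has rank at most $0.4m+1$ in $P$. Its rank in $P\cup U$ is then below $k_1$.

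In both cases the targets survive and their ranks are updated correctly. ∎

### B.4 Proof for Theorem 7

**The sample.** By Hoeffding's inequality and Lemma 6, the following hold except with probability $O(n^{-\beta-1})$: Step 2 is correct, $G^-$ lies below the median, $G^+$ lies above it, and $[u^-,u^+]$ contains at most $5n^{3/4}$ elements. Condition on such an outcome. The walks in Step 3 use disjoint sets of unqueried pairs, so they are independent.

**Elements outside $[u^-,u^+]$.** Each runs Wald's test, capped at $\ell$ steps. Since $j_x\le J=O(\ln n)$, for large $K$ the cap interrupts a given walk with probability at most $n^{-\beta-2}$. The expected number of weak comparisons is at most $\tau_{j_x}$. A verified element needs a second strong comparison with probability at most $\varepsilon_{j_x}+n^{-\beta-2}$. An unverified element is wrongly marked with probability at most $\rho^{-J}$.

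**Elements inside $[u^-,u^+]$.** These use $O(n^{3/4}\ell)$ weak and $O(n^{3/4})$ strong comparisons in total. Suppose such an $x$ is at most the median. It is below all of $G^+$, so whenever $h>0$ its walk steps up with probability $p$. An excursion from $1$ reaches $J$ before $0$ with probability at most $\rho^{1-J}$, and there are at most $\ell$ excursions. Similarly, if $x$ is at least the median, its walk reaches $-J$ with probability at most $\ell\rho^{-J}$.

**Correctness.** Verified elements are never wrongly marked. The probability of any wrong mark, including a mark on the median itself, is at most
$$n\rho^{-J}+10n^{3/4}\ell\rho^{1-J}\le2n\rho^{-J}\le\delta/2.$$
If no mark is wrong, the median has the stated rank in $M$. Except with probability $n^{-\beta-1}$, no walk of an outside element is interrupted, and then $|M|=O(n^{3/4})$. The covers from Step 2, together with $G^-\cup G^+$, cover all earlier weak comparisons. So Lemma 6 applies in Step 5.

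**Budgets.** The costs of different elements in Steps 3 and 4 are independent and bounded by $\ell$. By Hoeffding's inequality, either total exceeds its mean by $n^{3/4}$ with probability $\exp(-n^{\Omega(1)})$. The overall failure probability is at most $\delta/2+O(n^{-\beta-1})\le\delta$. If $V=\emptyset$, only Steps 2 and 5 make strong comparisons. ∎

### B.5 Proof for Lemma 8

Note that $\tau_{|h_x(t)|}=h_x(t)m_x(t)/(1-2p)$. If step $t+1$ is a weak comparison charged to an open element $x$, then
$$\mathbb E[h_x(t+1)m_x(t+1)\mid\mathcal F_t]=\mathbb E[h_x(t+1)\sigma_x\mid\mathcal F_t]=h_x(t)m_x(t)+1-2p.$$
So $\sum_x(\tau_{|h_x(t)|}-N_x(t))$ is a martingale starting at zero. By (1) its increments are bounded, so its final second moment is $O(T)$. Chebyshev's inequality finishes the proof. ∎

### B.6 Proof for Lemma 9

Let $E\in\mathcal F_T$ be the event that the output is inner and $Z_T>C\delta$. Put $q=(1+C\delta)^{-1/2}$. By (2), on $E$ the conditional probability of success is at most $q$. Thus $\delta\ge(1-q)\Pr[E]$, and
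$$\Pr[E\text{ and success}]\le\frac{\delta q}{1-q}=\frac{\sqrt{1+C\delta}+1}C\le\frac{1-\delta_0}4$$
for a large constant $C$. The median is outer with probability $o(1)$, and success has probability at least $1-\delta_0$. The claim follows. ∎

### B.7 Proof for Lemma 10

Let $B'=\{x\in B:N_x\le d/2\}$. For $x\in B$, let $y(x)$ be the partner in its closing comparison, and put $\xi_x=\sigma_x-m_x$. For noncentral $y$ write $s_y=\operatorname{sign}(z_y-\mu)$. If $y=y(x)$ is not central, the indicator that $x$ is closed by a miss is
$$\frac{1-\sigma_xs_y}2\ \ge\ e_x-\frac{\xi_xs_y}2.$$
On $\mathcal G$, every outer $y$ is noncentral and has $s_y=\sigma_y$. So on $\mathcal G$ we have $\sum_{x\in B}e_x-Y\le E_1+E_2+E_3+E_4$, where
$$E_1=\sum_{x\in B\setminus B'}e_x,\qquad E_2=\mathbf 1_{\mathcal G}\sum_{x\in B:\ y(x)\text{ central}}e_x,$$
$$E_3=\sum_{y\text{ inner}}\Big|\sum_{x\in B':\ y(x)=y}\xi_x\Big|,\qquad E_4=\Big|\sum_{x\in B':\ y(x)\text{ outer}}\xi_x\sigma_{y(x)}\Big|.$$
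By Markov's inequality, it suffices to show $\mathbb EE_i\le n^{1-\Omega(1)}$ for each $i$. Note that $\mathcal F_t$ determines whether step $t+1$ closes an element $x$. If it does, $\mathcal F_t$ also determines $x$, $y(x)$, $N_x$ and $h_x$.

**1. Long tests.** Just before $x$ closes, the conditional probability that $\sigma_xh_x\le0$ is at least $e_x$. The successive errors charged to $x$ can be drawn in advance as an independent sequence. Hoeffding's inequality and a union bound over the possible values of $N_x$ give
$$\mathbb EE_1\le\sum_x\Pr[N_x>d/2,\ \sigma_xh_x\le0]\le n\sum_{i>d/2}e^{-i(1-2p)^2/2}=n^{1-\Omega(1)}.$$

**2. Central partners.** Let $t^*$ be the first time with $Z_t\le n^{0.9}$, or $T$ if there is none. Suppose step $t+1$ closes an element with partner $y$, where $t<t^*$.

On $\mathcal G$, the element $y$ can be central only if it is inner and the median is an inner element within $\theta$ of $z_y$. This set of candidates is $\mathcal F_t$-measurable, and it has size at most $4n^{1/4}$ on $\mathcal G$. By (2),
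$$\Pr[\mathcal G\text{ and }y\text{ central}\mid\mathcal F_t]\le4n^{1/4}n^{-0.45}.$$
There are at most $n$ closings, so these steps contribute at most $4n^{0.8}$ to $\mathbb EE_2$.

Every element closed later is open at time $t^*$, and in that case $Z_{t^*}\le n^{0.9}$. Each $e_x(t)$ is a supermartingale: it changes only at weak steps, where it is the concave function $\min(q,1-q)$ of the posterior probability $q$ that $\sigma_x=1$. By optional stopping, the later closings contribute at most $n^{0.9}$.

**3. Inner partners.** Condition on $\mathcal F_0$, and let $k_y$ be the number of closings with partner $y$. The sum belonging to $y$ in $E_3$ is a martingale. Each closing with partner $y$ adds conditional variance at most $1$. So its expected absolute value is at most $\sqrt{\mathbb E[k_y\mid\mathcal F_0]}$. We have $\sum_yk_y\le n$, and the expected number of inner elements is $n^{3/4}$. Cauchy–Schwarz gives $\mathbb EE_3\le n^{7/8}$.

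**4. Outer partners.** If step $t$ closes $x_t\in B'$ with an outer partner $y_t$, put $\zeta_t=\xi_{x_t}\sigma_{y_t}$. Otherwise put $\zeta_t=0$. There are at most $n$ steps of the first kind, and $|\zeta_t|\le2$.

Consider two such steps $s<t$. Given $\mathcal F_{t-1}$, the value $\xi_{x_s}$ is known, while $\xi_{x_t}$ has mean zero and is independent of all signs other than $\sigma_{x_t}$. So $\mathbb E[\zeta_s\zeta_t\mid\mathcal F_{t-1}]=0$ unless $x_t=y_s$. For each $s$ this exception occurs for at most one $t$, because $y_s$ closes at most once. Hence $\mathbb EE_4^2\le4n+8n=12n$. ∎

### B.8 Proof for Lemma 11

In this proof the absolute values are not revealed. Let $\mathcal T$ consist only of the algorithm's coins and the answers it receives. Given $\mathcal T$, the density of $z$ on $[-1,1]^n$ is proportional to a product with one factor per comparison. Each factor depends only on the order of the two endpoints. It is $1$ or $0$ for a strong comparison, and $1-p$ or $p$ for a weak one.

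**1. Independent classes.** Put $\Delta=\lceil n^{0.02}\rceil$. From the graph of compared pairs, delete the output element and all vertices of degree at least $\Delta$. This deletes $O(n^{0.98}\ln^2n)$ vertices. Greedily color the rest with independent sets $I_1,\dots,I_\Delta$, determined by $\mathcal T$.

Fix $i$, and condition on $\mathcal T$ and on all values outside $I_i$. This fixes the value $v$ of the output element. The values $z_x$ for $x\in I_i$ are now independent, with densities $f_x$. Put
$$q_x=\int_{-1}^vf_x,\qquad Z^{(i)}=\sum_{x\in I_i}\min(q_x,1-q_x).$$
Success requires one specific number of these values to lie below $v$. By Lemma 5 and a union bound over $i$,
$$\Pr\big[\text{success and }\max_iZ^{(i)}\ge n^{0.1}\big]\le\Delta n^{-0.05}=o(1).\tag{3}$$

**2. Typical densities.** Under the same conditioning, $f_x(z_x)<n^{-0.02}$ has probability at most $2n^{-0.02}$. By Markov's inequality, with probability $1-o(1)$ at most $n^{0.99}/4$ colored elements have this property.

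Suppose that this bound and $\mathcal G$ hold, that the output is correct, and that at least $n^{0.99}$ elements are loose. Then $v=\mu$, and at least $n^{0.99}/2$ colored loose elements satisfy $f_x(z_x)\ge n^{-0.02}$.

**3. Moving a loose element.** For such an $x$, replace $z_x$ by any point of $[\mu-\theta,\mu+\theta]$, keeping all other values fixed. The comparisons involving $x$ are affected as follows.

- If the comparison was charged to its other endpoint $y$, then $|z_y|>n^{-1/4}>|\mu|+\theta$. Its order is unchanged.
- A strong comparison charged to $x$ is a miss. Its partner lies beyond $[\mu-\theta,\mu+\theta]$ on the side opposite to $x$, so its order is unchanged.
- Fewer than $d$ weak comparisons are charged to $x$. Each of their factors falls by a ratio of at most $\rho$.

Therefore $f_x\ge\rho^{-d}n^{-0.02}=n^{-0.03}$ throughout the interval, and $\min(q_x,1-q_x)\ge\theta n^{-0.03}=n^{-0.78}$. Summing over these elements gives $\sum_iZ^{(i)}\ge n^{0.21}/2$, so some $Z^{(i)}$ exceeds $n^{0.1}$. By (3), this situation has probability $o(1)$. ∎

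## C Proofs of the Main Results

In the lower bounds we may assume that at most $n\ln^2n$ comparisons are made, since otherwise the bounds hold trivially.

### C.1 Proof of Theorem 1

Let $s=\min(S,n)$. Put $\Lambda=L$ if $S\le n$, and $\Lambda=\min\{L,n/(S-n)\}$ otherwise. Then $1\le\Lambda\le L$, and the claim reads
$$W^*=\frac{(n-s)L+s\ln\Lambda}D\pm O(n).$$

**Lower bound.** Apply Theorem 12 with $a=n/\delta$. Then $Ca\delta=O(n)$, and Lemma 4(b) gives $\varphi(a)\ge L/D-O(1)$.

If $S\le n$, take $c=(L-\ln L)/D$. Then $b=\Theta(L)$, so $c+\varphi(b)\ge L/D-O(1)$. Hence $W\ge nL/D-cS-O(n)$, as required.

If $S>n$, take $c=\Lambda/(2D)$, so that $b=\Theta(\Lambda)$. Since $\Lambda/2+\ln\Lambda\le L$, both terms in the minimum are at least $c+(\ln\Lambda)/D-O(1)$. Hence
$$W\ge\frac{n\ln\Lambda}D-c(S-n)-O(n),$$
and $c(S-n)\le n/(2D)$.

**Upper bound.** By (1), $\tau_J\le L/D+O(1)$. If $S\le n^{4/5}$, use Theorem 7 with $V=\emptyset$. This fits the strong budget when $C_0$ is large, and it matches the formula because $SL=o(n)$.

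Otherwise let $j=\lceil\log_\rho(2\Lambda)\rceil$. Then $\varepsilon_j\le1/(2\Lambda)$ and $\tau_j\le(\ln\Lambda)/D+O(1)$. Verify
$$v=\min\Big\{n,\Big\lfloor\frac{S-n^{4/5}}{1+\varepsilon_j}\Big\rfloor\Big\}$$
elements, each with threshold $j$. By Theorem 7, this fits the strong budget. If $\Lambda<L$, then $S=n+n/\Lambda$ and $v=n=s$. If $\Lambda=L$, then $0\le s-v=O(n/L)$. In both cases the weak budget $v\tau_j+(n-v)\tau_J+o(n)$ is at most the claimed value. ∎

### C.2 Proof of Theorem 2

**Lower bound.** Let $c\ge0$ be a constant, and apply Theorem 12 with $a=\sqrt n$. Then $\varphi(a)\to\infty$, and $b=c$ for large $n$. So
$$W+cS\ge(c+\varphi(c)-o(1))\,n.\tag{4}$$
Choose $c$ by Lemma 4(a) with $\varepsilon=\alpha-1$. Substituting $S\le\alpha n$ gives $W\ge(g(\alpha-1)-o(1))n$.

**Upper bound.** Fix $0<\varepsilon<\min(\alpha-1,1/2)$, and write $\varepsilon=\lambda\varepsilon_j+(1-\lambda)\varepsilon_{j+1}$ with $\lambda\in[0,1]$. Verify every element, giving $\lfloor\lambda n\rfloor$ of them threshold $j$ and the rest threshold $j+1$. Theorem 7 gives
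$$S=(1+\varepsilon+o(1))n\le\alpha n,\qquad W=(g(\varepsilon)+o(1))n.$$
Let $\varepsilon$ increase to $\min(\alpha-1,1/2)$ and use the continuity of $g$. ∎

### C.3 Proof of Corollary 3

Put $\kappa=c+\varphi(c)$. The lower bound is (4). For the upper bound, verify every element with a threshold that attains $\varphi(c)$.

Now let $\delta\to0$, and suppose an algorithm has expected cost at most $(1-\eta)\kappa n$ on every input, for a fixed $\eta>0$. Halt it before its cost exceeds $(1-\eta/2)\kappa n$. By Markov's inequality, it still succeeds with probability at least $\eta/2-\delta$. This contradicts (4), applied with failure probability $1-\eta/4$.

Finally, the segment of $g$ from $(p,1)$ to $(1/2,0)$ has slope $-2/(1-2p)$. By convexity, $\varphi(c)<c/2$ exactly when $c>2/(1-2p)$. ∎
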